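# Convexity Does Not Make Affine Estimators Near Minimax Under Singular Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a linear functional over a convex set from data with Gaussian noise. When the noise operator has a bounded inverse, the minimax affine risk equals that of the hardest one-dimensional subproblem and is at most 1.25 times the minimax risk. We show that for every other noise operator both statements fail on some convex set, even if every measurable linear function of the data is allowed. In the fractional Brownian motion model with $H\in(1/2,1)$, we construct a convex symmetric class, not closed, on which $f$ can be recovered without error, while affine estimators of $f^{(k)}(t_0)$ converge no faster than on a Sobolev class. Under a $\sigma$-compactness condition we give an exact formula for the minimax affine risk: the hardest subproblem must be allowed a random, subgaussian direction. For closed convex sets, with bounded functional and observation operator, one-dimensional subproblems do give the minimax risk within the factor 1.25. Borel affine estimators can still miss it by any factor, and whether universally measurable ones can is independent of the usual axioms of set theory.

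## 1 Introduction

Let $\mathcal F$ be a convex subset of a separable Hilbert space, and let $\mathbf K$ map it linearly into a separable Hilbert space $\mathbf U$. For an unknown $\mathbf x\in\mathcal F$, the data are the random variables

$$\mathbf{yw}=\langle \mathbf w,\mathbf{Kx}\rangle+\sigma\mathbf{Zw},\qquad \mathbf w\in\mathbf U. \tag{1}$$

Here $\sigma>0$ is known, and $\mathbf Z$ is a bounded injective operator from $\mathbf U$ into a space of centered, jointly Gaussian variables. A linear functional $L(\mathbf x)$ is to be estimated under squared error loss. Write $R_N(\mathcal F)$ for the minimax risk over Borel estimators, $R_A(\mathcal F)$ for the minimax affine risk, and $\rho_0(\mathcal F)$ for the supremum of the minimax affine risks of the segments in $\mathcal F$. Our question is how far the relations

$$R_A(\mathcal F)=\rho_0(\mathcal F)\le 1.25\,R_N(\mathcal F) \tag{2}$$

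extend.

Ibragimov and Khasminskii (1984) compared linear and nonlinear risks over symmetric sets in white noise. Donoho and Liu (1991) and Donoho (1994) established (2) for convex sets when $\mathbf Z$ has a bounded inverse. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) derived results of this kind by convex duality. Cai and Low (2004) showed that linear estimators can have the wrong rate when convexity is given up.

Zhao and Kulasekera (2005) allowed $\mathbf Z^{-1}$ to be unbounded, in order to cover fractional Brownian motion. We call such noise singular, since two parameters may then give mutually singular laws. They state the identity in (2) for general convex sets. Their proofs treat closed sets that are bounded, or symmetric with a growth condition on $\mathbf K$, and their Corollary 4 then drops closedness. Singular shifts were also studied by Lev, Peled and Peres (2015), who asked which sets of infinite sequences can be recovered exactly from Gaussian noise. Their work shows that pairwise singularity does not guarantee recovery, even on a linear space.

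In this article we show that exact recovery, when it is possible on a convex set, may be out of reach of every affine estimator. With $\mathbf K=\mathbf I$, the bound $R_A\le1.25R_N$ holds for all convex sets and bounded functionals if and only if $\mathbf Z^{-1}$ is bounded (Corollary 3). In the fractional Brownian motion model the two risks can have different polynomial rates (Theorem 7). To our knowledge, these are the first convex Gaussian problems with such a gap for a linear functional. They contradict Corollary 4 of Zhao and Kulasekera (2005), whose derivation uses the false equality $\rho_0(\mathcal F)=\rho_0(\mathrm{cl}\,\mathcal F)$. They do not contradict that paper's results for Sobolev classes. We also find the identity that replaces (2) under a $\sigma$-compactness condition (Theorem 1), and we determine what survives for closed sets (Section 2.3).

The examples are built in two steps. First, we attach to each signal a small tag indexed by a branch of a tree. The branch, and hence the signal, can be read from local energies of the data. Next, we choose the branch at random so that the tag becomes a finite linear combination of dependent copies of the noise. Every measurable linear statistic then averages the tag to zero. Trees of signals appear in Arias-Castro et al. (2008) and Lev, Peled and Peres (2015), and sums of dependent Gaussian vectors are studied in Song (2026). The examples are elementary. The general formula also uses the solution of Talagrand's convexity problem by Hua, Song and Tudose (2026).

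Section 2 contains the results for model (1). Section 3 treats fractional Brownian motion and the recovery of sequences. The proofs are collected in Section 4.

## 2 Minimax Affine Risk and Minimax Risk over Convex Sets

Fix a dense subspace $W\subset\mathbf U$ of countable dimension, and a basis $(\mathbf w_j)$ of $W$ for which the $\xi_j=\mathbf{Zw}_j$ are orthonormal. The data are equivalent to the sequence

$$y=\theta(\mathbf x)+\sigma\xi,\qquad \theta_j(\mathbf x)=\langle\mathbf w_j,\mathbf{Kx}\rangle .$$

We give $\mathbb R^{\mathbb N}$ the product topology, and write $\gamma$ for the law of $\xi$ and $|\cdot|$ for the $\ell^2$ norm, which may be infinite. A change of basis in $W$ is a linear homeomorphism of the sample space and affects none of the risks below.

An *affine estimator* is $d+\Lambda(y)$, where $\Lambda$ is any linear functional on $\mathbb R^{\mathbb N}$ that is measurable for the completion of $\gamma$. We define $R_A$ using this class, so our lower bounds require no continuity. An affine estimator is called *Borel*, or *universally measurable*, if it has that property on a Borel affine subspace which contains $y$ almost surely for every $\mathbf x\in\mathcal F$. The estimators $d+\mathbf{yw}$ of Zhao and Kulasekera (2005) are Borel, because $\mathbf{yv}_n\to\mathbf{yw}$ almost surely when $\mathbf v_n\in W$ and $\|\mathbf v_n-\mathbf w\|\le2^{-n}$.

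Put

$$G=\{(\theta(\mathbf x),L(\mathbf x)):\mathbf x\in\mathcal F\},\qquad D=(G-G)/2,\qquad \|\Lambda\|_\gamma^2=\mathbb E\Lambda(\xi)^2 .$$

With the best choice of $d$, the maximum risk of $d+\Lambda(y)$ is

$$\beta^2+\sigma^2\|\Lambda\|_\gamma^2,\qquad \beta=\sup_{(\theta,t)\in D}|t-\Lambda(\theta)|. \tag{3}$$

The hardest one-dimensional subproblem has affine risk

$$\rho_0(\mathcal F)=\rho(D),\qquad \rho(D):=\sup_{(\theta,t)\in D}\frac{t^2}{1+|\theta|^2/\sigma^2}.$$

On a segment with $|\theta|<\infty$, sufficiency reduces the problem to a bounded normal mean. Hence $\rho_0\le1.25R_N$ always holds (Donoho, Liu and MacGibbon, 1990).

### 2.1 The hardest random subproblem

Call a random sequence $X$ *subgaussian* if, for some $c>0$,

$$\sup_a\mathbb E\exp(c\langle a,X\rangle^2)<\infty,$$

where $a$ runs over finitely supported unit vectors. No condition is placed on the size of $c$. Such an $X$ has $\mathbb EX\in\ell^2$, although $X$ itself may lie outside $\ell^2$ almost surely. The next two lemmas relate these laws to linear statistics.

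**Lemma 1.** *Let $\Lambda$ be linear and $\gamma$-measurable, with $\|\Lambda\|_\gamma<\infty$.*

*(a) $|\Lambda(m)|\le\|\Lambda\|_\gamma|m|$ for $m\in\ell^2$.*

*(b) If $\varepsilon$ is a sequence of independent symmetric signs, then $\Lambda(\varepsilon)$ is integrable with mean zero.*

*(c) If $X$ is subgaussian, then $\Lambda(X)$ is integrable and $\mathbb E\Lambda(X)=\Lambda(\mathbb EX)$.*

**Lemma 2.** *If a compact set $C\subset\mathbb R^{\mathbb N}$ carries no subgaussian law, then it is disjoint from some Borel linear subspace $M$ with $\gamma(M)=1$.*

Together they give the general formula.

**Theorem 1.** *Suppose that $G$ is convex and $\sigma$-compact. Then*

$$R_A(\mathcal F)=\sup\frac{(\mathbb E\tau)^2}{1+|\mathbb EX|^2/\sigma^2}, \tag{4}$$

*where the supremum is over random pairs $(X,\tau)$ with values in a compact subset of $D$ and with $X$ subgaussian. If it is finite, an affine estimator attains it.*

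The hypothesis holds when $\mathbf K$ and $L$ are bounded and the convex set $\mathcal F$ is closed or $\sigma$-compact. Restricting (4) to constant pairs gives $\rho_0$.

### 2.2 Convex sets on which affine estimators fail

In this subsection $\mathbf K=\mathbf I$. Let $\Gamma=\mathbf Z^*\mathbf Z$, and let $\mathscr H=\{\mathbf x\in\mathbf U:|\theta(\mathbf x)|<\infty\}$ be the Cameron–Martin space. The tags will be small in the norm of a Banach space $\mathbf V$ continuously embedded in $\mathbf U$.

**Assumption 1.** There are $\mathbf h_n\in W$ with $\|\mathbf{Zh}_n\|=1$, $\Gamma\mathbf h_n\in\mathbf V$ and $\|\Gamma\mathbf h_n\|_{\mathbf V}\to0$.

This holds with $\mathbf V=\mathbf U$ whenever $\mathbf Z^{-1}$ is unbounded. Indeed, a nonzero $\mathbf h$ in the spectral subspace of $\Gamma$ for $[0,\delta]$ satisfies $\|\Gamma\mathbf h\|^2\le\delta\|\mathbf{Zh}\|^2$, and it can be approximated from $W$.

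The main construction lets one set govern the minimax risk while a larger set limits the affine estimators.

**Theorem 2.** *Let $\mathbf K=\mathbf I$ and let Assumption 1 hold. Let $\mathcal B'\subset\mathcal B\subset\mathscr H$ be nonempty, convex and symmetric, let $L$ be a linear functional on $\mathbf U$ that is bounded on $\mathbf V$, and let $\epsilon>0$. There is a convex symmetric set $\mathcal F$ with*

$$\mathcal B'\subset\mathcal F\subset\mathcal B+\{\mathbf v:\|\mathbf v\|_{\mathbf V}\le\epsilon\}$$

*such that, for every $\sigma>0$,*

$$R_N(\mathcal F)=R_N(\mathcal B'),\qquad R_A(\mathcal F)\ge R_A(\mathcal B).$$

*If $\mathcal B'=\{0\}$, then $\mathcal F$ is $\sigma$-compact, and there is a Borel function of $y$ that equals $\mathbf x$ almost surely for every $\mathbf x$ in the span of $\mathcal F$.*

**Corollary 3.** *Let $\mathbf K=\mathbf I$ and suppose that $\mathbf Z^{-1}$ is unbounded. There is a $\sigma$-compact linear subspace $\mathbf S\subset\mathbf U$ on which $\mathbf x$ can be recovered without error, but on which*

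$$R_A(\mathbf S)=\sigma^2\|\mathbf{Zw}\|^2\quad\text{for every functional }L=\langle\mathbf w,\cdot\rangle,\ \mathbf w\in\mathbf U .$$

The right side is the risk of the raw observation $\mathbf{yw}$. Thus the linear constraint $\mathbf x\in\mathbf S$ removes all estimation error, yet it is of no use to any affine estimator. Combined with Donoho (1994), this shows that bounded invertibility of $\mathbf Z$ is exactly the condition under which (2) holds for all convex sets.

### 2.3 Closed parameter sets

Closedness restores (2), provided that the full class of affine estimators is used.

**Theorem 4.** *Let $\mathcal F$ be closed and convex, and let $\mathbf K$ and $L$ be bounded. Then*

$$R_N(\mathcal F)\le R_A(\mathcal F)=\rho_0(\mathcal F)\le1.25R_N(\mathcal F).$$

The Borel estimator in the proof is an upper limit of continuous affine estimators. The affine one is a generalized limit, obtained from the axiom of choice. The next result shows that a Borel affine estimator cannot replace it.

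**Theorem 5.** *Let $\mathbf K=\mathbf I$, suppose that $\mathbf Z^{-1}$ is unbounded, and let $\epsilon>0$. There are a closed convex set $\mathcal F$ and a bounded $L$ such that, for every $\sigma>0$, $R_N(\mathcal F)\le\epsilon^2$, while the minimax risk over Borel affine estimators is $\sigma^2$.*

In particular, for the estimators $d+\mathbf{yw}$, closedness and convexity alone do not give (2). Universally measurable estimators lie between the two classes just considered.

**Corollary 6.** *Consider the statement that, in every model (1) with $\mathcal F$ closed and convex and $\mathbf K,L$ bounded, the minimax risk over universally measurable affine estimators is at most a universal constant times $R_N(\mathcal F)$. If ZFC is consistent, this statement is independent of ZFC.*

## 3 Applications

### 3.1 Fractional Brownian Motion Model

Let $Z_t$ be a fractional Brownian motion with index $H\in(1/2,1)$, and observe

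$$Y(t)=\int_0^tf(u)\,du+\sigma Z_t,\qquad 0\le t\le T. \tag{5}$$

This is (1) with $\mathbf U=L^2[0,T]$, $\mathbf K=\mathbf I$ and $\mathbf Zw=\int w\,dZ$. Take for $W$ the step functions with jumps at rational multiples of $T$. Then $y$ is an injective continuous linear function of the path, so our affine estimators include every measurable linear functional of the path.

Let $\mathbf W(m,p,C)$ consist of the functions with $f^{(m-1)}$ absolutely continuous and $\|f^{(m)}\|_p\le C$, where $1\le p\le\infty$ and $C>0$. We estimate $f^{(k)}(t_0)$, where $t_0\in(0,T)$ and $0\le k<m-1/p$. Zhao and Kulasekera (2005) found that both risks over this class have order $\sigma^{2r}$, with

$$r=\frac{m-k-1/p}{m-1/p+1-H}.$$

**Theorem 7.** *Let $\epsilon>0$. In model (5) there is a convex symmetric class $\mathcal F$ of continuous functions, each uniformly within $\epsilon$ of a member of $\mathbf W(m,p,C)$, such that*

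$$R_N(\mathcal F)=\rho_0(\mathcal F)=0\quad\text{for all }\sigma,\qquad R_A(\mathcal F)\asymp\sigma^{2r}\quad\text{as }\sigma\to0 .$$

*For every $r'\in[r,1)$ there is also such a class with $R_N(\mathcal F)\asymp\sigma^{2r'}$ and $R_A(\mathcal F)\asymp\sigma^{2r}$. In each case a kernel estimator attains the affine rate, and the $L^2$ modulus of continuity of $L$ on $\mathcal F$ is finite and tends to zero.*

These classes meet all the hypotheses of Corollary 4 of Zhao and Kulasekera (2005). They are constructed for the purpose and are not standard smoothness classes. For $H=1/2$, Donoho's theorem rules them out.

### 3.2 Recovery of Sequences

Following Lev, Peled and Peres (2015), say that $S\subset\mathbb R^{\mathbb N}$ *admits recovery* if some Borel map $Q$ satisfies $Q(\theta+\xi)=\theta$ almost surely for each $\theta\in S$. Say that it admits *linear recovery* if $Q$ can be taken linear on a Borel subspace that almost surely contains each $\theta+\xi$.

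**Corollary 8.** *A $\sigma$-compact linear subspace of $\mathbb R^{\mathbb N}$ admits linear recovery if and only if the point mass at zero is the only subgaussian law on it. There is such a subspace that admits recovery but not linear recovery.*

## 4 Proofs

### 4.1 Proofs for results in Section 2.1

**Proof of Lemma 1**

By symmetry, $\mathbb E\Lambda(\xi)=0$. For $m\in\ell^2$, the law of $\xi+sm$ has a density $\Delta_s$ with respect to $\gamma$, and $\mathbb E(\Delta_s-1)^2=e^{s^2|m|^2}-1$. Therefore

$$|s\Lambda(m)|=|\mathbb E\Lambda(\xi)(\Delta_s-1)|\le\|\Lambda\|_\gamma\big(e^{s^2|m|^2}-1\big)^{1/2}.$$

Letting $s\to0$ gives (a).

Next suppose that $X$ has the law of a finite sum $\sum_jc_j\xi^j$, where each $\xi^j$ has law $\gamma$ and the dependence between them is arbitrary. By Lusin's theorem, $\Lambda$ is continuous on compact sets $A_n$ with $\gamma(A_n)\to1$. Its graph over $\sum_jc_jA_n$ is compact, so it is continuous there too. These sets contain $X$ with probability tending to one. Hence $\Lambda(X)$ is measurable and has the law of $\sum_jc_j\Lambda(\xi^j)$, which is integrable with mean zero. It remains to find such representations.

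For (b), the normal density exceeds $1/6$ on $[-1,1]$. Thus $N(0,1)=\frac13\mathrm{Unif}[-1,1]+\frac23\nu$ for a probability measure $\nu$. Take independent $U\sim\mathrm{Unif}[-1,1]$, $N\sim\nu$, and $J$ uniform on $\{1,2,3\}$. For $j=1,2,3$ put

$$(\zeta_j,\zeta_j')=\begin{cases}(U,\;U-\operatorname{sgn}U)&\text{if }J=j,\\ (N,N)&\text{otherwise.}\end{cases}$$

Since $U-\operatorname{sgn}U$ is uniform on $[-1,1]$, all six variables are standard normal. Also $\sum_j(\zeta_j-\zeta_j')=\operatorname{sgn}U$. Using independent copies for the coordinates proves (b).

For (c), we use Corollary 1.2 of Hua, Song and Tudose (2026), which states the following. There is a universal $\kappa>0$ such that, if $X$ is centered in $\mathbb R^n$ and $P(|\langle a,X\rangle|\ge s)\le2e^{-s^2/2}$ for all unit $a$ and all $s>0$, then $\kappa X$ has the law of a sum of three standard Gaussian vectors.

Apply this to the first $n$ coordinates of a fixed small multiple of $X-\mathbb EX$, and extend the three vectors to sequences with law $\gamma$. The triples are tight because their marginals are fixed. A weak limit represents $X-\mathbb EX$ as $c(\xi^1+\xi^2+\xi^3)$, which proves (c). ∎

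**Proof of Lemma 2**

Similar duality arguments occur in Song (2026) and Hua, Song and Tudose (2026), and in Tsirelson's proof of Theorem 3.2 of Lev, Peled and Peres (2015).

We may assume that $C$ is nonempty. Let $\mathcal P$ be the convex hull of the functions $\exp(\langle a,\cdot\rangle^2/4)$, with $a$ a finitely supported unit vector. Each $\phi\in\mathcal P$ is continuous, even and convex, and $\mathbb E\phi(\xi)=\sqrt2$. By hypothesis, for every $n$ and every law $\pi$ on $C$,

$$\sup_{\phi\in\mathcal P}\int\phi(\theta/n)\,d\pi(\theta)=\infty .$$

The laws on $C$ form a compact convex set. The minimax theorem therefore gives $\phi_n\in\mathcal P$ with $\phi_n(\theta/n)\ge4^n$ for all $\theta\in C$. Put

$$\Psi=\sum_n2^{-n}\phi_n,\qquad M=\{\theta:\Psi(\theta/k)<\infty\text{ for some integer }k\ge1\}.$$

Since $\Psi$ is even and convex, $M$ is a linear subspace. It is Borel, and $\gamma(M)=1$ because $\mathbb E\Psi(\xi)<\infty$. For $\theta\in C$ and all $n\ge k$ we have $\Psi(\theta/k)\ge2^{-n}\phi_n(\theta/n)\ge2^n$. Hence $\theta\notin M$. ∎

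For Theorems 1 and 4 we need a version of the classical duality behind (2).

**Lemma 3.** *Let $D'\subset\mathbb R^{\mathbb N}\times\mathbb R$ be nonempty, convex and symmetric, with $\rho(D')<\infty$.*

*(a) If $D'\subset\ell^2\times\mathbb R$, there are $h\in\ell^2$ and $\beta\ge0$ such that $|t-\langle h,\theta\rangle|\le\beta$ on $D'$ and $\beta^2+\sigma^2|h|^2\le\rho(D')$.*

*(b) If $D'$ is compact and $\delta>0$, the same holds with $h$ finitely supported and $\rho(D')+\delta$ in place of $\rho(D')$.*

**Proof**

Let $q(m)=(1+|m|^2/\sigma^2)^{1/2}$. In (a), put $\varrho=\rho(D')$ and separate $D'$ from the open convex set $\{t>\sqrt\varrho\,q(m)\}$ in $\ell^2\times\mathbb R$. In (b), put $\varrho=\rho(D')+\delta$ and separate $D'$ from the closed convex set $\{t\ge\sqrt\varrho\,q(m)\}$ in $\mathbb R^{\mathbb N}\times\mathbb R$. Continuous linear functionals on that space have finite support.

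In either case the second set projects onto $\ell^2$, so the separating hyperplane is not vertical. We obtain $t\le\beta+\langle h,\theta\rangle$ on $D'$, and $\beta+\langle h,m\rangle\le\sqrt\varrho\,q(m)$ on $\ell^2$. Symmetry of $D'$ gives $\beta\ge0$ and the two-sided bound. Finally,

$$\sup_m\frac{\beta+\langle h,m\rangle}{q(m)}=(\beta^2+\sigma^2|h|^2)^{1/2}.\qquad∎$$

**Proof of Theorem 1**

Let $D^*$ be the set of means $(\mathbb EX,\mathbb E\tau)$ of the pairs allowed in (4). It is a convex symmetric subset of $\ell^2\times\mathbb R$, and the right side of (4) is $\rho(D^*)$.

Take an affine estimator of finite maximum risk, with $\beta$ as in (3). Averaging $|\tau-\Lambda(X)|\le\beta$ and using Lemma 1 gives

$$|\mathbb E\tau|\le\beta+\|\Lambda\|_\gamma|\mathbb EX|\le\big(\beta^2+\sigma^2\|\Lambda\|_\gamma^2\big)^{1/2}\big(1+|\mathbb EX|^2/\sigma^2\big)^{1/2}. \tag{6}$$

Thus $R_A\ge\rho(D^*)$.

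For the converse, assume $\rho(D^*)<\infty$, and take $h,\beta$ from Lemma 3(a) for $D^*$. Split $h$ into consecutive finite blocks $h^{(k)}$ with $|h^{(k)}|\le4^{-k}$ for $k\ge2$. Define

$$N(\theta)=\sup_k2^k|\langle h^{(k)},\theta\rangle|,\qquad M_0=\{N<\infty\},\qquad \hat h(\theta)=\sum_k\langle h^{(k)},\theta\rangle\quad(\theta\in M_0).$$

Then $\gamma(M_0)=1$ and $\hat h(\xi)$ has variance $|h|^2$. The series converges uniformly on each closed set $\{N\le j\}$.

Write $D$ as an increasing union of compact sets $D_j$, and let

$$C_j=\{(\theta,t)\in D_j:N(\theta)\le j,\ t-\hat h(\theta)\ge\beta+1/j\}.$$

This set is compact. Suppose that its projection to $\mathbb R^{\mathbb N}$ carried a subgaussian $X$, and let $\tau$ be the largest $t$ with $(X,t)\in C_j$. Uniform convergence would give $\mathbb E\tau-\langle h,\mathbb EX\rangle\ge\beta+1/j$, contrary to the choice of $h$ and $\beta$. By Lemma 2, the projection therefore misses a Borel subspace $M_j$ of full measure.

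Let $M=\bigcap_{j\ge0}M_j$, and define $\psi(\theta,t)=t-\hat h(\theta)$ on $M\times\mathbb R$. By construction and symmetry, $|\psi|\le\beta$ on $D\cap(M\times\mathbb R)$. The Hahn–Banach theorem, applied with the Minkowski functional of $D$, extends $\psi$ from $\operatorname{span}D\cap(M\times\mathbb R)$ to $\operatorname{span}D$ with $|\psi|\le\beta$ on $D$. The two definitions agree on their common domain, so they have a common linear extension to $\mathbb R^{\mathbb N}\times\mathbb R$.

Since $\psi(0,1)=1$, this extension has the form $t-\Lambda(\theta)$, with $\Lambda=\hat h$ on $M$. Hence $\Lambda$ is $\gamma$-measurable, and the risk (3) is at most $\beta^2+\sigma^2|h|^2\le\rho(D^*)$. ∎

### 4.2 Proofs for results in Section 2.2

We first reserve the even coordinates for the tags.

**Lemma 4.** *Under Assumption 1, for each $\epsilon>0$ the basis of $W$ can be chosen so that $\mathbf e_i=\Gamma\mathbf w_{2i}$ satisfies $\|\mathbf e_i\|_{\mathbf V}\le\epsilon2^{-i}$. Moreover, $\theta(\mathbf e_i)$ is the unit vector in coordinate $2i$.*

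**Proof**

At odd steps, orthonormalize the first vector of the original basis that is not yet in the span. At step $2i$, consider

$$\lambda(\mathbf g)=(\langle\Gamma\mathbf g,\mathbf w_j\rangle)_{j<2i}\quad\text{on }W_0=\{\mathbf g\in W:\Gamma\mathbf g\in\mathbf V\}.$$

Let $\lambda^{-1}$ be a linear right inverse on its finite-dimensional range. Since $\lambda(\mathbf h_n)\to0$, the vectors $\mathbf g_n=\mathbf h_n-\lambda^{-1}\lambda(\mathbf h_n)$ satisfy $\lambda(\mathbf g_n)=0$, $\|\mathbf{Zg}_n\|\to1$ and $\|\Gamma\mathbf g_n\|_{\mathbf V}\to0$. Take $\mathbf w_{2i}=\mathbf g_n/\|\mathbf{Zg}_n\|$ with $n$ large. The last claim follows from $\langle\mathbf w_j,\Gamma\mathbf w_{2i}\rangle=\mathbb E\xi_j\xi_{2i}$. ∎

**Proof of Theorem 2**

*The set.* Use the basis of Lemma 4. Choose $\mathbf b_n\in\mathcal B$ so that the pairs $(\theta(\mathbf b_n),L(\mathbf b_n))$ are dense, in $\ell^2\times\mathbb R$, among all such pairs from $\mathcal B$.

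Make the positive integers into a forest as follows. The odd integers are the roots. The even integers are assigned in increasing order as children of $1,2,3,\dots$, with $v$ receiving $2^{v^4}$ children. Every child is larger than its parent.

Partition the indices $i\ge1$ into consecutive blocks $B_v$ of size $v^4$. Label the children $u$ of $v$ bijectively by sign patterns $s(u)\in\{-1,1\}^{B_v}$, and put

$$\mathbf p_u=\sum_{i\in B_v}s_i(u)\mathbf e_i .$$

For an infinite branch $\omega=(v_0,v_1,\dots)$ with root $v_0=2n-1$, define

$$\mathbf f_\omega=\mathbf b_n+\sum_{j\ge1}\mathbf p_{v_j}.$$

Write $\mathbf f_u$ for the corresponding partial sum ending at the vertex $u$. The series converges absolutely in $\mathbf V$, and its norm is at most $\epsilon$.

Let $\mathcal F$ be the set of finite convex combinations of elements of $\mathcal B'$ and the vectors $\pm\mathbf f_\omega$. The stated inclusions hold. The branches from each root form a compact set, on which $\mathbf f_\omega$ is continuous. Thus $\mathcal F$ is $\sigma$-compact when $\mathcal B'=\{0\}$.

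*Reading the tags.* Suppose that

$$\mathbf x=\mathbf b'+\mathbf g,\qquad \mathbf g=\sum_{l=1}^qc_l\mathbf f_{\omega_l}, \tag{7}$$

with $\mathbf b'\in\mathcal B'$, distinct branches $\omega_l$, and nonzero real $c_l$. We allow $q=0$. Every member of $\mathcal F$ has this form. For a vertex $v$ and a child $u$ of $v$, define

$$A_v=v^{-4}\sum_{i\in B_v}y_{2i}^2,\qquad \hat c_u=v^{-4}\sum_{i\in B_v}s_i(u)y_{2i}.$$

Flag $v$ if $A_v>\sigma^2+1/v$.

A shift by an element of $\ell^2$ preserves null sets. For almost sure statements we may therefore discard $\mathbf b'$ and the terms $\mathbf b_n$ from the mean of $y$. Distinct branches share only finitely many vertices. Hence, for all large $v$, the mean of $A_v$ is $\sigma^2+c_l^2$ if $v\in\omega_l$, and is $\sigma^2$ if $v$ lies on none of the branches. Its variance is $O(v^{-4})$, so

$$P(|A_v-\mathbb EA_v|>1/v)=O(v^{-2}).$$

By the Borel–Cantelli lemma, the flagged vertices almost surely agree with $\bigcup_l\omega_l$ up to a finite set. Far enough along $\omega_l$, the error $\hat c_u-c_l$ is $N(0,\sigma^2v^{-4})$, so it tends to zero almost surely.

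Let $\hat{\mathbf g}_j$ be the sum of $\hat c_u\mathbf f_u$ over the flagged vertices $u$ of depth $j$, or zero if there are infinitely many. Both $\hat{\mathbf g}_j$ and $L(\hat{\mathbf g}_j)$ are Borel functions of $y$. Almost surely,

$$\hat{\mathbf g}_j\to\mathbf g\ \text{ in }\mathbf U,\qquad L(\hat{\mathbf g}_j)\to L(\mathbf g).$$

This proves the recovery statement. In general, given an estimator $\delta$ for $\mathcal B'$, we can compute $L(\mathbf g)+\delta(y-\theta(\mathbf g))$. Its risk at $\mathbf x$ equals the risk of $\delta$ at $\mathbf b'$. Since $\mathcal B'\subset\mathcal F$, we get $R_N(\mathcal F)=R_N(\mathcal B')$.

*Affine estimators.* Let $d+\Lambda(y)$ have finite maximum risk on $\mathcal F$, and let $\beta$ be its maximum absolute bias there. Fix $n$, and take independent symmetric signs $(\varepsilon_j)$. Construct a random branch $\omega$ from the root $2n-1$ by moving from each vertex $v$ to the child labelled $(\varepsilon_{2i})_{i\in B_v}$. Then

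$$X=\theta(\mathbf f_\omega-\mathbf b_n)=(a_j\varepsilon_j)_{j\ge1},\qquad a_j\in\{0,1\}.$$

Whether $v$ lies on $\omega$ depends only on the blocks of smaller vertices. Thus $a_j$ is a function of $\varepsilon_1,\dots,\varepsilon_{j-1}$. It follows that the $\varepsilon_j'=(2a_j-1)\varepsilon_j$ are again independent symmetric signs, and

$$X=\tfrac12(\varepsilon+\varepsilon').$$

Lemma 1(b) gives $\mathbb E\Lambda(X)=0$. Absolute convergence in $\mathbf V$ gives $\mathbb EL(\mathbf f_\omega-\mathbf b_n)=0$. Averaging the bias at $\mathbf f_\omega$ over $\omega$, we obtain

$$|d+\Lambda(\theta(\mathbf b_n))-L(\mathbf b_n)|\le\beta .$$

By Lemma 1(a) and density, this bound holds on all of $\mathcal B$. The variance does not depend on the parameter. Hence the maximum risk on $\mathcal B$ is no greater than that on $\mathcal F$. ∎

**Proof of Corollary 3**

Apply Theorem 2 with $\mathbf V=\mathbf U$, $\mathcal B=\mathscr H$ and $\mathcal B'=\{0\}$, and let $\mathbf S=\operatorname{span}\mathcal F$. Since $\|\mathbf x\|\le\|\mathbf Z\|\,|\theta(\mathbf x)|$, one dense sequence $(\mathbf b_n)$ serves for every bounded $L$. Thus $R_A(\mathbf S)\ge R_A(\mathscr H)$.

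For $L=\langle\mathbf w,\cdot\rangle$, finite risk on $\mathscr H$ forces $\Lambda(\theta(\Gamma\mathbf w))=\|\mathbf{Zw}\|^2$. As $|\theta(\Gamma\mathbf w)|=\|\mathbf{Zw}\|$, Lemma 1(a) gives $\|\Lambda\|_\gamma\ge\|\mathbf{Zw}\|$. The estimator $\mathbf{yw}$ attains the resulting bound. ∎

### 4.3 Proofs for results in Section 2.3

**Proof of Theorem 4**

Inequality (6) for constant pairs uses only Lemma 1(a), and gives $R_A\ge\rho_0$. We may assume $\rho_0<\infty$.

The intersections of $\mathcal F$ with closed balls are weakly compact. Hence $G$ is an increasing union of nonempty compact convex sets $G_n$. Lemma 3(b) gives estimators $\hat L_n=d_n+\langle a_n,y\rangle$, with $a_n$ finitely supported and absolute bias at most $\beta_n$ on $G_n$, such that

$$\beta_n^2+\sigma^2|a_n|^2\le\rho_0+1/n .$$

Along a subsequence, $\beta_n\to\beta$ and $a_n\to h$ weakly, where $\beta^2+\sigma^2|h|^2\le\rho_0$. By Mazur's theorem, we may replace each $\hat L_n$ by a convex combination of later terms so that $|a_n-h|\le2^{-n}$. Then $\langle a_n,\xi\rangle$ converges almost surely to a variable $\zeta\sim N(0,|h|^2)$. Also $\limsup_n|\hat L_n(\theta)-t|\le\beta$ for each $(\theta,t)\in G$.

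Consequently the Borel estimator $\limsup_n\hat L_n(y)$, set to zero where it is infinite, has error equal to $\sigma\zeta$ plus a constant in $[-\beta,\beta]$. Its risk is at most $\rho_0$.

Now let $\mathrm{LIM}$ be a positive linear functional on bounded sequences that extends the ordinary limit. The estimator

$$\mathrm{LIM}_n\,\hat L_n(y) \tag{8}$$

obeys the same risk bound. It is affine on the Borel affine subspace where $(\hat L_n(y))$ is bounded, and we extend it affinely to $\mathbb R^{\mathbb N}$. Its linear part equals $\zeta$ almost everywhere, so it is $\gamma$-measurable. ∎

**Proof of Theorem 5**

Take $\mathbf e_i$ from Lemma 4, with $\mathbf V=\mathbf U$ and $\|\mathbf e_i\|\le2^{-i}$. Let $\mathcal F$ consist of the vectors

$$\mathbf x=t\mathbf e_1+s\mathbf e_2+\sum_{i\ge3}i(t+\eta_i+u_i)\mathbf e_i,\qquad t\in\mathbb R,\quad \sup_i|\eta_i|\le\epsilon,\quad |u|\le s .$$

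Put $L(\mathbf x)=\langle\mathbf w_2,\mathbf x\rangle=t$. The set is convex. Along a convergent sequence in $\mathcal F$, both $t$ and $s$ converge, and $\eta$ and $u$ converge coordinatewise on a subsequence. Dominated convergence then shows that $\mathcal F$ is closed.

Since $u_i\to0$ and $\xi_{2i}/i\to0$ almost surely, $\limsup_iy_{2i}/i$ is within $\epsilon$ of $t$. Hence $R_N\le\epsilon^2$. The estimator $y_2$ has risk $\sigma^2$.

Let $d+\Lambda(y)$ be a Borel affine estimator with bounded risk, and abbreviate $\Lambda(\theta(\mathbf x))$ to $\Lambda(\mathbf x)$. The affine subspace on which it is Borel contains $\theta(\mathbf x)\pm\sigma\xi$ almost surely, and so contains $\theta(\mathbf x)$ for each $\mathbf x\in\mathcal F$. For $A\subset\mathbb N_3=\{3,4,\dots\}$, put

$$\mu(A)=\Lambda\Big(\sum_{i\in A}i\mathbf e_i\Big).$$

Boundedness of the bias has three consequences. Letting $s\to\infty$ gives $\Lambda(\mathbf e_i)=0$ for $i\ge2$. Varying $\eta$ shows that $\mu$ is bounded. Letting $t\to\infty$ gives

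$$\Lambda(\mathbf e_1)+\mu(\mathbb N_3)=1. \tag{9}$$

Thus $\mu$ is a finitely additive Borel function on $\{0,1\}^{\mathbb N_3}$ that vanishes on finite sets.

We finish with a standard category argument. By the topological zero–one law (Kechris, 1995, Section 8), $\mu$ equals a constant $c$ on a comeager set. Every part of a generic partition of $\mathbb N_3$ into two or three parts belongs to that set. Therefore $\mu(\mathbb N_3)=2c=3c$, and so $\mu(\mathbb N_3)=0$. By (9) and Lemma 1(a), $\|\Lambda\|_\gamma\ge1$. The risk is at least $\sigma^2$. ∎

**Proof of Corollary 6**

Under the continuum hypothesis, Mokobodzki's theorem (Meyer, 1973) provides a functional $\mathrm{LIM}$ as above that is universally measurable on $[0,1]^{\mathbb N}$. Then (8) is universally measurable, and the statement holds with constant 1.25.

For the opposite direction, assume the filter dichotomy: every nonmeager proper filter containing the cofinite sets is mapped to an ultrafilter by some finite-to-one function. This is consistent with ZFC (Blass and Laflamme, 1989). We adapt the argument of Larson (2009) to show that Theorem 5 then holds for universally measurable affine estimators, which refutes the statement.

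The proof of Theorem 5 now gives a bounded, finitely additive, universally measurable $\mu$ that vanishes on finite sets. It suffices to show that $\mu(\mathbb N_3)=0$. Suppose otherwise, let $|\mu|$ be the total variation, and consider the filter $\mathcal U=\{A:|\mu|(A^c)=0\}$.

If $\mathcal U$ were meager, there would be a partition into finite intervals such that every member of $\mathcal U$ meets all but finitely many of them (Talagrand, 1980). Every infinite union of these intervals would have positive $|\mu|$-mass. An uncountable almost disjoint family of such unions would then contradict the finiteness of $|\mu|$. Thus $\mathcal U$ is nonmeager.

It follows that $\{B:g^{-1}(B)\in\mathcal U\}$ is a nonprincipal ultrafilter for some finite-to-one $g$. Its indicator is $B\mapsto\mu(g^{-1}(B))/\mu(\mathbb N_3)$, which is universally measurable. But a nonprincipal ultrafilter is not measurable for fair coin tossing: complementation would give it measure $1/2$, against Kolmogorov's zero–one law. ∎

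### 4.4 Proofs for Section 3

**Proof of Theorem 7**

In model (5),

$$\Gamma w(t)=H(2H-1)\int_0^T|t-u|^{2H-2}w(u)\,du,\qquad \|\mathbf Zw\|^2=c_H\int_{\mathbb R}|\hat w(u)|^2|u|^{1-2H}du,$$

where functions are extended by zero and $c_H>0$ (Pipiras and Taqqu, 2000). By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$|\theta(f)|^2=\sup_{w\ne0}\frac{\langle w,f\rangle^2}{\|\mathbf Zw\|^2}\le c\int|\hat f(u)|^2|u|^{2H-1}du. \tag{10}$$

An absolutely continuous $f$ on $[0,T]$ has $\hat f(u)=O(1/(1+|u|))$. Hence $\mathbf W(m,p,C)\subset\mathscr H$.

Choose disjoint closed intervals $I,J\subset(0,T)$, with $t_0$ in the interior of $I$ and the endpoints of $J$ rational multiples of $T$. Let $\mathbf V$ be the space of continuous functions that are $C^m$ on $I$, with norm $\|f\|_\infty+\|f\|_{C^m(I)}$. Then $L$ is bounded on $\mathbf V$.

To check Assumption 1, put $g_\lambda(t)=\cos(\lambda t)\mathbf 1_J(t)$. The integrals $\int_a^b|u|^{2H-2}e^{iu}du$ are bounded uniformly in $a$ and $b$, so scaling gives $\|\Gamma g_\lambda\|_\infty=O(\lambda^{1-2H})$. Integration by parts gives $\|\Gamma g_\lambda\|_{C^m(I)}=O(\lambda^{-1})$. On the other hand, for large $\lambda$,

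$$\|\mathbf Zg_\lambda\|^2\ge c_H(2\lambda)^{1-2H}\int_{|u|\le2\lambda}|\hat g_\lambda(u)|^2du\ge c\lambda^{1-2H}.$$

Therefore $\|\Gamma g_\lambda\|_{\mathbf V}/\|\mathbf Zg_\lambda\|=O(\lambda^{1/2-H})\to0$. Both norms are continuous under uniform convergence on $J$. Approximating $g_\lambda$ by step functions supported in $J$ proves Assumption 1.

Apply Theorem 2 with $\mathcal B=\mathbf W(m,p,C)$, and put $s=m-1/p$. Every $f\in\mathcal F$ satisfies $\|f^{(m)}\|_{L^p(I)}\le C+\epsilon|I|^{1/p}$. Take a bounded kernel $\psi$ on $[-1,1]$ with $\int u^j\psi(u)\,du=k!\,\mathbf 1\{j=k\}$ for $0\le j<m$. For small $h$, the estimator

$$h^{-k-1}\int\psi\Big(\frac{t-t_0}{h}\Big)dY(t)$$

has bias $O(h^{s-k})$ on $\mathcal F$, by Taylor's formula and Hölder's inequality. Its variance is $O(\sigma^2h^{2H-2-2k})$. The choice $h=\sigma^{1/(s+1-H)}$ gives $R_A(\mathcal F)=O(\sigma^{2r})$. The same kernel shows that

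$$|L(f)|\le c\,(h^{s-k}+h^{-k-1/2}\|f\|_2)\quad\text{on }\mathcal F-\mathcal F,$$

which proves the claim about the modulus.

For the lower bound, take a smooth compactly supported $\chi$ with $\chi^{(k)}(0)\ne0$ and $\|\chi^{(m)}\|_p\le C$. Let $f_h(t)=h^s\chi((t-t_0)/h)$, with $h$ as just chosen. For small $\sigma$ we have $\pm f_h\in\mathcal B$ and $|L(f_h)|\asymp\sigma^r$. By (10), $|\theta(f_h)|=O(h^{s+1-H})=O(\sigma)$. Hence

$$R_A(\mathcal F)\ge R_A(\mathcal B)\ge\rho_0(\mathcal B)\ge c\sigma^{2r}.$$

The choice $\mathcal B'=\{0\}$ gives $R_N(\mathcal F)=0$, and therefore $\rho_0(\mathcal F)=0$.

For $r'\in[r,1)$, choose $s'=m'-1/p'\ge s$ with $(s'-k)/(s'+1-H)=r'$. Take $\mathcal B'=\mathcal B\cap\mathbf W(m',p',C)$. A kernel of order $m'$ gives $R_N(\mathcal B')=O(\sigma^{2r'})$. For a suitably scaled $\chi$ and small $h$, the function $h^{s'}\chi((t-t_0)/h)$ belongs to $\mathcal B'$. The preceding calculation and $\rho_0\le1.25R_N$ then give the matching lower bound. Since $R_N(\mathcal F)=R_N(\mathcal B')$, the proof is complete. ∎

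**Proof of Corollary 8**

Suppose that $Q$ is a linear recovery map for $S$, and let $\Lambda$ be a linear extension of its $i$th coordinate. Then $\|\Lambda\|_\gamma=0$, and $\Lambda(\theta)=\theta_i$ on $S$. If $S$ carries a nonzero subgaussian $X$, then after conditioning and a change of sign we may assume that $X_i>0$ almost surely for some $i$. Lemma 1 gives the contradiction

$$0<\mathbb EX_i=\mathbb E\Lambda(X)=\Lambda(\mathbb EX)=0 .$$

Conversely, suppose that the only subgaussian law on $S$ is the point mass at zero. The set $S\setminus\{0\}$ is a countable union of compact sets. Lemma 2 therefore gives a Borel subspace $M$ with $\gamma(M)=1$ and $M\cap S=\{0\}$. Addition is a continuous injection on $S\times M$. By the Lusin–Souslin theorem (Kechris, 1995, Section 15), $S+M$ is Borel and the projection onto $S$ along $M$ is Borel. This projection is a linear recovery map.

Finally, take $S=\theta(\mathbf S)$ from Corollary 3, with $\sigma=1$. It admits recovery. Its first coordinate has minimax affine risk $\|\mathbf{Zw}_1\|^2=1$, so it does not admit linear recovery. ∎
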